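# On Vector Field Reconstruction from Noisy ODE below Lipschitz Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the vector field of $y'=f(y)$ from $n$ trajectories with exactly known random initial values, each observed at $m$ times in Gaussian noise. For Lipschitz fields, many trajectories bring the minimax error down to $1/m$. We determine the minimax rate, up to logarithmic factors, for incompressible flows through a periodic channel in dimension $D\ge3$, for every smoothness $\alpha\in(0,1]$ and every integrability $p\in[1,\infty]$. This scale contains the Hölder, Sobolev, BV and Onsager classes, and the Lipschitz class turns out to be its only exceptional point. Everywhere else, the $L^p$ error meets a barrier $m^{-\alpha/(3-s)}$, with an explicit $s\in[0,\alpha]$, which no polynomial number of trajectories can overcome. In three dimensions the barrier is $m^{-1/3}$ for finite enstrophy and $m^{-1/8}$ for Kolmogorov regularity. The lower bound comes from chaotic mixing, which erases the information in the initial values. The upper bound is attained by an iterative estimator that never uses them. For Hölder fields, we also obtain adaptive rates whose exponents do not depend on the ambient dimension.

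## Introduction

A common way to measure a velocity field is to release particles into it and record their positions. Each particle follows
$$y'=f(y),\tag{1}$$
and the records are discrete and noisy. How accurately can $f:\mathbb R^D\to\mathbb R^D$ be recovered from $n$ particles and $m$ records per particle?

The parametric version of this question is classical (Ramsay and Hooker, 2017). The nonparametric minimax theory is recent. Schötz (2024) and Schötz and Siebel (2024) treat many short trajectories or a few long ones. Yi, Balakrishnan and Mena (2026) compare noiseless trajectories with unlabelled snapshots. Our starting point is Henneuse (2025). For Lipschitz $f$ and known initial values drawn from a distribution of dimension $b$, he obtains, up to logarithms, the rate
$$\max\{(nm)^{-1/(5+b)},\ n^{-1/b},\ m^{-1}\}.\tag{2}$$
The last term is also present without noise. So (2) says that enough particles remove the effect of the noise altogether.

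All these minimax results assume that $f$ is at least Lipschitz, and (2) depends on this in an essential way. By Grönwall's lemma, particles that start together stay together. Their records can then be averaged, which locates each particle far more precisely than its own record would.

The first version of Henneuse's paper motivates the model by particles injected into a fluid. There, a useful Lipschitz bound is often unavailable. Turbulent velocities have roughly one third of a derivative, uniformly in the viscosity (Frisch, 1995; Constantin, E and Titi, 1994), and the theory of transport is set in Sobolev and BV spaces (DiPerna and Lions, 1989; Ambrosio, 2004). Flows of such fields can lose regularity in the initial value (Alberti, Crippa and Mazzucato, 2019), and turbulent flows are expected to forget it (Bernard, Gawędzki and Kupiainen, 1998). Thus the proof of (2) fails. It is less clear whether its conclusion fails, because the initial values are still known exactly and still determine the trajectories.

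**Contributions.**

- We find the minimax rate for incompressible channel flows over the whole scale $0<\alpha\le1$, $1\le p\le\infty$. With many trajectories, the optimal spatial resolution lies between $m^{-1/2}$ and $m^{-1/3}$. The only exception is the Lipschitz class, where it is $1/m$.
- The lower bound holds with exactly known initial values and with smooth fields, so it does not rely on non-uniqueness. Its main ingredient is a random area-preserving stirring of the disc that hides the direction of a large-scale motion from exponentially many particles.
- We give a polynomial-time estimator attaining the rate. It alternates between locating the particles and estimating the field, for $O(\ln\ln m)$ rounds.
- For Hölder fields in high ambient dimension, this estimator adapts to the smoothness and to the intrinsic dimension. Its constants contain no Grönwall factor. We also show that (2) fails for Lipschitz fields once the Lipschitz constant is a sufficiently large power of $\ln(nm)$.

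Several tools are borrowed. Random alternating shears are due to Pierrehumbert (1994). Their analysis through the two-point motion follows Dolgopyat, Kaloshin and Koralov (2004) and Blumenthal, Coti Zelati and Gvalani (2023), and an explicit Lyapunov function at large amplitude appears in Cooperman, Iyer and Son (2024). Comparing Gaussian mixtures through moments is standard (see Cai and Low, 2011). Related obstructions are known when covariates or states are never observed exactly (Fan and Truong, 1993; Lalley and Nobel, 2006). Here the field itself has to create the uncertainty.

**Organization.** Section 1 gives the model and the estimator. Section 2 states the main results, and Section 3 treats high ambient dimension. All proofs of the theorems are in the Appendix.

## 1 Framework and method

### 1.1 Framework

**Assumption on the vector field.** Fix $D\ge3$, $L>0$, $0<v<M$, $\alpha\in(0,1]$ and $p\in[1,\infty]$. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb T^D)$, where $\mathbb T^D=\mathbb R^D/\mathbb Z^D$. Let $\mathcal F(\alpha,p)$ be the set of $\mathbb Z^D$-periodic $C^1$ fields such that
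$$\operatorname{div}f=0,\qquad \|f\|\le M,\qquad f_1\ge v,\qquad \|f(\cdot+z)-f\|_p\le L\|z\|^\alpha\quad\text{for all }z\in\mathbb R^D.$$
These are incompressible flows through a periodic channel in the direction $e_1$. The last condition bounds the $B^\alpha_{p,\infty}$ seminorm if $\alpha<1$, the $W^{1,p}$ seminorm if $\alpha=1<p$, and the total variation if $\alpha=p=1$. The $C^1$ assumption makes the trajectories well defined. No $C^1$ norm enters our bounds.

**Assumption on the initial values.** The points $X_1,\dots,X_n$ are independent and uniform on the inlet $\{0\}\times[0,1]^{D-1}$, whose dimension is $b=D-1$. Let $y_i$ solve (1) with $y_i(0)=X_i$.

**Regression setting.** Fix $T\ge1/v$ and $\sigma>0$, and let $t_j=jT/m$ with $m\ge16$. We observe the $X_i$ exactly, together with
$$Y_i(t_j)=y_i(t_j)+\sigma\varepsilon_{i,j},\qquad 1\le i\le n,\quad 1\le j\le m.$$
The $\varepsilon_{i,j}$ are independent standard Gaussian vectors, independent of the trajectories.

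**Goal.** We estimate $f$ in $L^p(\mathbb T^D)$. The rate involves the exponent
$$s=\begin{cases}0&\text{if }\alpha p\le D,\\ (\alpha p-D)/(p-1)&\text{if }D<\alpha p<\infty,\\ \alpha&\text{if }p=\infty,\end{cases}$$
which lies in $[0,\alpha]$, and the resolution
$$h_{n,m}=\max\Big\{(nm)^{-\frac1{2\alpha+3+b}},\ n^{-\frac1b},\ m^{-\frac1{3-s}}\Big\}.$$
The upper bounds use a version with logarithmic factors:
$$\bar h=\max\Big\{(n\bar m)^{-\frac1{2\alpha+3+b}},\ \Big(\frac{\ln (nm)}{n}\Big)^{\frac1b},\ \bar m^{-\frac1{3-s}}\Big\},\qquad \bar m=\frac{m}{D\ln(nm)\ln\ln m}.$$
Constants $c,C>0$ may change from line to line. They depend on the fixed parameters, but never on $n$, $m$ or $f$.

### 1.2 Estimator

Let $K=\lceil\log_2\ln m\rceil$. Split the times $t_j$ into folds $G_0,\dots,G_K$ according to $j$ modulo $K+1$. Set
$$\delta=\frac{(K+1)T}m,\qquad \varsigma=6\sigma\sqrt{D\delta\ln(nm)},\qquad \mathcal H=\{2^{-l}T:\ l\ge0,\ 2^{-l}T\ge4\delta\}.$$
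For $h\in\mathcal H$, let $\mathcal I_h$ be the partition of $(0,T]$ into half-open intervals of length $h$. Each contains at least $h/(2\delta)$ points of every fold.

Bandwidths are chosen by a rule of Goldenshluger–Lepski type (2011). Given estimates $\hat\beta_h$ with noise levels $\lambda_h$, the *selected estimate* is the one whose index minimizes $\Gamma(h)+\lambda_h$, where
$$\Gamma(h)=\max_{h'\le h}\big(\|\hat\beta_h-\hat\beta_{h'}\|-\lambda_h-\lambda_{h'}\big)_+.$$

Start with velocities $\hat v_i\equiv0$. For $k=1,\dots,K$, perform the following round.

- **Step 1 (Trajectory estimation).** For $t_j\in I\in\mathcal I_h$, let
$$\hat y_{i,h}(t_j)=\frac1{\#(I\cap G_0)}\sum_{t\in I\cap G_0}\Big(Y_i(t)+\int_t^{t_j}\hat v_i\Big).$$
Let $\hat y_i(t_j)$ be the selected estimate for the levels $\varsigma\sqrt{2/h}$.

- **Step 2 (Derivative estimation).** For $I\in\mathcal I_h$, let $\hat d_{i,I}$ be the least squares slope of $Y_i(t)$ against $t\in I\cap G_k$.

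- **Step 3 (Vector field reconstruction).** Let $S_h(x)$ be the set of pairs $(i,I)$, with $I\in\mathcal I_h$, such that $\hat y_i(t_j)$ is within distance $h$ of $x$ for some $t_j\in I$. In the periodic model, this distance is taken modulo $\mathbb Z^D$. Put
$$\hat f_h(x)=\frac1{\#S_h(x)}\sum_{(i,I)\in S_h(x)}\hat d_{i,I},\qquad \lambda_h(x)=\varsigma\sqrt{\frac{128}{h^3\,\#S_h(x)}}.$$
Let $\hat f(x)$ be the selected estimate among the $h$ with $S_h(x)\ne\emptyset$. Undefined estimates are set to $0$. Update $\hat v_i=\hat f(\hat y_i(t_j))$ on $(t_{j-1},t_j]$.

The outputs $\hat f_h$ and $\hat f$ are those of the last round.

**Remark 1.** Steps 2 and 3 are variants of those of Henneuse (2025), who builds on De Brabanter et al. (2013). The differences are Step 1, which uses no initial values, and the iteration. Alternating between smoothing and fitting is familiar in parametric problems (Poyton et al., 2006), and joint estimation of tracks and fields is used numerically in velocimetry (Zhou and Grauer, 2025). A direct implementation costs $D(nm)^2$ operations, up to logarithms.

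## 2 Main results

**Theorem 1.** *There are constants $c,C_1,C$ such that the following holds whenever $\bar h\le c$. Take $h\in\mathcal H$ with $C_1\bar h\le h<2C_1\bar h$, and let $\tilde f$ be the projection of $\hat f_h$ on the ball of radius $M$. Then*
$$\sup_{f\in\mathcal F(\alpha,p)}\mathbb E\|\tilde f-f\|_p\le C\,\bar h^{\alpha}.$$

In Henneuse's terminology, and ignoring logarithms, there are three regimes.

- In the *time-rich* regime $n\le m^{b/(2\alpha+3)}$, the rate is $n^{-\alpha/b}$.
- In the *trajectory-rich* regime $n\ge m^{(2\alpha+b+s)/(3-s)}$, the rate is $m^{-\alpha/(3-s)}$.
- In the *balanced* regime between them, the rate is $(nm)^{-\alpha/(2\alpha+3+b)}$.

The time-rich and balanced rates are what (2) suggests. The trajectory-rich rate is much slower than the expected $m^{-\alpha}$. Our main theorem shows that no use of the initial values can repair this.

**Theorem 2.** *Suppose $(\alpha,p)\ne(1,\infty)$. There is a constant $C$ such that, for all $n\ge1$ and $m\ge C$,*
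$$\inf_{\hat f}\sup_{f\in\mathcal F(\alpha,p)}\mathbb E\|\hat f-f\|_p\ \ge\ \frac{h_{n,m}^{\alpha}}{\ln^C(nm)}.$$
*The infimum is over all estimators based on the observations and the exact initial values.*

The minimax rate is therefore $h_{n,m}^\alpha$, up to logarithms. Improving on $m^{-\alpha/(3-s)}$ by any fixed power of $m$ requires $n\ge\exp(m^{c})$ for some $c>0$. For $D=3$, the trajectory-rich rates are as follows.

| Class | $(\alpha,p)$ | Rate |
|---|---|---|
| Lipschitz (Henneuse, 2025) | $(1,\infty)$ | $m^{-1}$ |
| $W^{1,p}$, $3<p<\infty$ | $(1,p)$ | $m^{-(p-1)/(2p)}$ |
| Finite enstrophy; BV | $(1,2)$; $(1,1)$ | $m^{-1/3}$ |
| Kolmogorov | $(1/3,\infty)$ | $m^{-1/8}$ |
| Onsager | $(1/3,3)$ | $m^{-1/9}$ |

The Sobolev exponent tends to $1/2$ as $p\to\infty$, so the exponent is discontinuous at the Lipschitz class.

**Remark 2.** The exponent has a simple interpretation. An eddy of width $h$ and transverse speed $h^s$ moves a particle across its width in time $h^{1-s}$. The value of $s$ describes the strongest such eddy that the class allows. In that time, the particle's own records locate it to within $(mh^{1-s})^{-1/2}$. This equals $h$ when $h=m^{-1/(3-s)}$. The difficulty in Theorem 2 is to show that nothing better can be extracted by pooling many particles with known starting points.

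**Remark 3.** The fields in the lower bound satisfy $f_1\equiv v$. Reading $x_1$ as time, both theorems therefore cover time-periodic incompressible flows on $\mathbb T^{D-1}$, seeded uniformly, with regularity measured in space and time. This includes unsteady planar flows.

**Remark 4.** The assumption $D\ge3$ cannot be dropped. Let $D=2$ and $p=\infty$. The stream function is constant along trajectories, and its $x_2$-derivative lies in $[v,M]$. Two trajectories, seen as graphs over $x_1$, thus stay within $(M/v)\|X-X'\|$ of each other. Their travel times $\int dx_1/f_1$ differ by $O(\|X-X'\|^\alpha)$, so the flow is Hölder in the initial value. When $n$ is a large power of $m$, averaging over nearby initial values gives every $y_i(t_j)$ to within $O(m^{-2})$. Finite differences then give $f$ to within $O(m^{-\alpha})$.

## 3 Hölder fields in high ambient dimension

We now drop periodicity, incompressibility and the condition $f_1\ge v$, and allow any $T>0$. Let $\|f\|\le M$ and $\|f(x)-f(x')\|\le L\|x-x'\|^\alpha$ on $\mathbb R^D$. Solutions may not be unique, so we let $y_1,\dots,y_n$ be independent with a common law $\eta$ on the solutions of (1) over $[0,T]$. The envelope $\operatorname{Env}$ is the set of points visited by solutions in the support of $\eta$.

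For $a,b>0$, we assume the following version of the $(a,b)$-standard condition:
$$\eta\big(y\text{ meets }B(x,R)\big)\ge aR^b\qquad\text{for all }x\in\operatorname{Env},\ R\in(0,1].\tag{3}$$
Let $\mathcal M(\alpha,a,b)$ be the set of such pairs $(f,\eta)$. Define $h_{n,m}$ and $\bar h$ with this $b$ and with $s=\alpha$. For Lipschitz fields, standardness of the initial values implies (3), with $a$ reduced by the Grönwall factor $e^{-bLT}$.

**Theorem 3.**

*(i) Let $\alpha\in(0,1]$. There is a constant $C$, independent of $D$ and at most polynomial in $L$, with the following property. If $(f,\eta)\in\mathcal M(\alpha,a,b)$ and $\bar h\le1/C$, then with probability at least $1-2/(nm)$,*
$$\sup_{x\in\operatorname{Env}}\|\hat f(x)-f(x)\|\le C\bar h^\alpha .$$

*(ii) Let $\alpha<1$, $2\le b\le D-1$, and let $a$ be small enough in terms of $b$ and $D$. There is a constant $C$ such that, for all $n\ge1$ and $m\ge C$,*
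$$\inf_{\hat f}\sup_{(f,\eta)\in\mathcal M(\alpha,a,b)}\ \sup_{x\in\operatorname{Env}}\mathbb E\|\hat f(x)-f(x)\|\ge\frac{h_{n,m}^\alpha}{\ln^C(nm)}.$$
*This holds with known initial values, and with $f$ restricted to smooth divergence-free fields.*

The estimator in (i) uses none of $\alpha,a,b,L,M$. The same proofs give a result for Lipschitz fields.

**Corollary 1.** *Let $\alpha=1$, and let $a,b$ be as in Theorem 3(ii). If $L=\ln^{\gamma}(nm)$ with $\gamma$ fixed and large enough, then the minimax risk over $\mathcal M(1,a,b)$ is*
$$\max\{(nm)^{-1/(5+b)},\ n^{-1/b},\ m^{-1/2}\},$$
*up to powers of $\ln(nm)$.*

The initial distributions in this lower bound are standard in Henneuse's sense. Hence no estimator attains (2) with a constant polynomial in $L$, even for incompressible fields whose trajectories cover the envelope evenly.

**Remark 5.** For $\alpha<1$, standardness of the initial values alone does not even give uniform consistency. Let them be uniform on $[-e_2,e_2]$. Take $f=ve_1+g(x_2)e_2$, where $v=M/2$ and $g$ is odd, with $g(u)=c\min(\epsilon^{\alpha-1}u,u^\alpha,1)$ for $u\ge0$. A trajectory starting with $|x_2|>\epsilon$ has $|x_2|\ge c'$ after time $T/2$, where $c'>0$ does not depend on $\epsilon$. For $\epsilon=1/(2n)$, with probability at least $1/2$, all observed trajectories avoid a fixed ball around $vTe_1\in\operatorname{Env}$. A fixed bump in the direction $e_1$ supported in that ball is then invisible.

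## 4 Conclusion and perspectives

For Lipschitz fields, known initial values allow many particles to compensate for noise. In every other class of the scale considered here, they improve the minimax risk by at most a logarithmic factor, and the noise imposes the resolution $m^{-1/(3-s)}$.

We have not identified the sharp logarithmic factors, and the lower bound of Section 3 does not cover $b<2$. Our results are also worst-case statements. It remains open whether typical random fields, or solutions of the Euler or Navier–Stokes equations, meet the same barrier.

## Appendix A. Proof of Theorem 1 and Theorem 3(i)

Write $\operatorname{osc}(x,R)=\sup_{\|x'-x\|\le R}\|f(x')-f(x)\|$. Both results follow from (3) and the next condition. For some $\nu\in[1/2,1]$, every trajectory $y$, every interval $I\subset[0,T]$ and every $R\in(0,1]$,
$$\int_I\operatorname{osc}(y(t),R)\,dt\le CR\,\big(|I|R^{s-1}\big)^{\nu}.\tag{4}$$
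In Section 3, this holds with $\nu=1$ and $C=L$. We use two lemmas, proved in Appendix C.

**Lemma 1.** *Suppose $\|\hat\beta_h-\beta\|\le B(h)+\lambda_h$ for all $h$, with $B$ nondecreasing. Then the selected estimate is within $3\min_h(B(h)+\lambda_h)$ of $\beta$.*

**Lemma 2.** *For $f\in\mathcal F(\alpha,p)$, condition (3) holds on $\operatorname{Env}=\mathbb T^D$ with $b=D-1$ and a fixed $a>0$, and (4) holds. Moreover, for every periodic $g\ge0$,*
$$\mathbb E\int_0^Tg(y_1(t))\,dt\le C\int_{\mathbb T^D}g.\tag{5}$$

Since $\varsigma^2\le C/\bar m$, we can take $h_*=C_0\bar h$, with $C_0$ large, so that
$$\varsigma^2\le h_*^{3-s},\qquad \varsigma^2\le nh_*^{2\alpha+3+b},\qquad nh_*^b\ge C_0^b\ln(nm).\tag{6}$$
As $h_*$ is small and $\varsigma^2\ge36\sigma^2\delta$, we also have $\max(\delta,MT/m)\le h_*$.

**The slopes.** Let $I\in\mathcal I_h$ contain $J$ points of $G_k$, with mean $\bar t$. Since $J\ge h/(2\delta)\ge2$,
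$$\sum_{t\in I\cap G_k}(t-\bar t)^2=\frac{\delta^2J(J^2-1)}{12}\ge\frac{\delta^2J^3}{16}\ge\frac{h^3}{128\,\delta}.$$
Summation by parts gives
$$\hat d_{i,I}=\int_I k_I(u)f(y_i(u))\,du+\text{noise},\qquad k_I(u)=\frac{\sum_{t>u}(t-\bar t)}{\sum_t(t-\bar t)^2}.\tag{7}$$
Here $0\le k_I\le16/h$ and $\int_Ik_I=1$. The noise is a centred isotropic Gaussian vector, with coordinate variance at most $128\sigma^2\delta/h^3$. For fixed $h$ and $k$, these noises are independent over $(i,I)$.

**The noise event.** In round $k$, the sets $S_h(x)$ depend only on the trajectories and on the folds $G_0,\dots,G_{k-1}$. They are therefore independent of the noise in (7).

Balls in $\mathbb R^D$ have VC dimension $D+1$. As $x$ varies, $S_h(x)$ thus takes at most $(nm+1)^{D+1}$ values, or $(3^Dnm+1)^{D+1}$ in the periodic model. In either case this is at most $(nm)^{6D}$. Counting all rounds, all bandwidths and the averages in Step 1, there are at most $2(nm)^{8D}$ Gaussian vectors to control.

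A standard Gaussian vector has norm above $6\sqrt{D\ln(nm)}$ with probability at most $(nm)^{-12D}$. Apply a union bound, conditionally on the past in each round. With probability at least $1-1/(nm)$, the noise term of every average in Steps 1 and 3 is at most its stated level.

**The covering event.** Consider $N$ points of $\operatorname{Env}$ at mutual distances at least $R$, where $R\le1$. A trajectory has length at most $MT$, so it meets at most $1+3MT/R$ of the balls of radius $R/3$ around them. Taking expectations and using (3) gives $N\le CR^{-b-1}$.

Hence $\operatorname{Env}$ has an $(h_*/8)$-net of size at most $(nm)^C$. Apply Chernoff's bound to the balls of radius $h/8$ around the net points. By (6), for $C_0$ large, the following holds with probability at least $1-1/(nm)$:
$$\text{at least }cnh^b\text{ trajectories meet }B(x,h/4),\quad\text{for all }x\in\operatorname{Env},\ h\in\mathcal H\cap[h_*,1].\tag{8}$$
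From now on we work on the intersection of these two events.

**One round.** For the positions computed in round $k$, let
$$\rho_k=\max\Big\{h_*,\ \max_{i,j}\|\hat y_i(t_j)-y_i(t_j)\|\Big\},\qquad r_k=\rho_k/h_*.$$
In the first round, the bias of Step 1 with window $\tau$ is at most $M\tau$. Lemma 1 with $\tau\asymp h_*^{2/3}$ and $\varsigma\le h_*$ gives $\rho_1\le Ch_*^{2/3}$.

Suppose that $\rho_k$ is smaller than a suitable constant. Let $x$ be within $\rho_k$ of some $x^\circ\in\operatorname{Env}$, and let $h\in\mathcal H\cap[4\rho_k,1]$. A trajectory meeting $B(x^\circ,h/4)$ has an estimated position within $h/4+MT/m+2\rho_k\le h$ of $x$. By (8) and (6),
$$\#S_h(x)\ge cnh^b,\qquad \lambda_h(x)\le C\varsigma(nh^{3+b})^{-1/2}\le Ch_*^\alpha.\tag{9}$$

For any $h'\in\mathcal H$, the pieces of trajectory indexed by $S_{h'}(x)$ lie within $(M+1)h'+2\rho_k$ of $x^\circ$. By (7), Lemma 1 applies with $\beta=f(x^\circ)$ and $B(h')=\operatorname{osc}(x^\circ,(M+1)h'+2\rho_k)$. Choosing $4\rho_k\le h<8\rho_k$ gives
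$$\|\hat f(x)-f(x^\circ)\|\le3\operatorname{osc}(x^\circ,C\rho_k)+Ch_*^\alpha.\tag{10}$$

Take $x=\hat y_i(t_j)$ and $x^\circ=y_i(t_j)$. The updated velocities then satisfy
$$\|\hat v_i(t)-y_i'(t)\|\le C\operatorname{osc}(y_i(t),C\rho_k)+Ch_*^\alpha.$$
The bias in the next Step 1 is at most the integral of this error over the window. By (4), Lemma 1 and $s\le\alpha$, for every $\tau\in\mathcal H$,
$$\rho_{k+1}\le h_*+C\Big[\rho_k\big(\tau h_*^{s-1}\big)^\nu+\tau h_*^s+\varsigma\tau^{-1/2}\Big].$$

Choose $\tau\in\mathcal H$ within a factor $2$ of $Th_*^{1-s}/r_k$. This is possible because that number is at most $T$ and at least $Th_*^{2-s}\ge T\varsigma^2/h_*\ge8\delta$. The three terms in brackets are at most constant multiples of $h_*r_k^{1-\nu}$, $h_*$ and $h_*r_k^{1/2}$. Since $\nu\ge1/2$,
$$r_{k+1}\le C\sqrt{r_k}.$$

By induction $r_k\le\max(C^2,r_1)$, so every $\rho_k$ is indeed small. Also $r_1\le m$, because $h_*\ge m^{-1/2}$. It follows that $r_K\le C^2m^{2^{1-K}}\le C^2e^2$. Thus
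$$\rho_K\le C\bar h.\tag{11}$$

**Proof of Theorem 3(i).** Combine (10), at $x=x^\circ$, with (11). No constant used above depends on $D$. The constant in the recursion is at most linear in $1+L$, so the final constant and the required bound on $1/\bar h$ are polynomial in $L$. ∎

**Proof of Theorem 1.** Choose $C_1$ so that $h\ge4\rho_K$. By (9), the noise in $\hat f_h$ is at most $Ch^\alpha$ everywhere. Let $\mathcal B(x)$ be the remaining error. If $p=\infty$, then $\|\mathcal B(x)\|\le Ch^\alpha$. If $p<\infty$, Jensen's inequality, (7) and (9) give
$$\|\mathcal B(x)\|^p\le\frac{C}{nh^D}\sum_{i=1}^n\int_0^T\|f(y_i(t))-f(x)\|^p\,\mathbf 1\{\operatorname{dist}(y_i(t),x)\le Ch\}\,dt.$$
The right side does not involve the estimated positions. By (5), its integral over $x\in\mathbb T^D$ has expectation at most
$$Ch^{-D}\int_{\|z\|\le Ch}\|f(\cdot+z)-f\|_p^p\,dz\le Ch^{\alpha p}.$$
Projection on the ball of radius $M$ does not increase the error. The complement of the two events contributes at most $4M/(nm)\le C\bar h^\alpha$. ∎

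## Appendix B. Proof of Theorem 2, Theorem 3(ii) and Corollary 1

Write $x=(x_1,z,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^{D-3}$. We perturb the constant field $ve_1$, with initial distribution $\delta_0\otimes\mathrm{Leb}_{[0,1]^2}\otimes\pi$.

For Theorem 2, $\pi$ is uniform on $[0,1]^{D-3}$. For Section 3, set $p=\infty$ and $v=M/2$, and take $\pi$ with $\pi(B(w,R))\asymp R^{b-2}$ for $w$ in its support and $R\le1$. A product of Cantor measures has this property. The extreme cases $b=2$ and $b=D-1$ use a point mass and Lebesgue measure. When $D=3$ there is no coordinate $w$.

**Cells.** A *stirring* is a smooth family $(u_\tau)_{0\le\tau\le\bar\tau}$, with $\bar\tau\ge1$, of divergence-free planar fields supported in a compact subset of the open unit disc. Write $\Psi_\tau$ for its flow, with $\Psi_0=\mathrm{id}$, and $\|u\|_{C^1}$ for its norm in $(\tau,z)$.

A *cell* of width $h$ and length $\ell\ge h$ is a set
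$$\{|x_1-x_1^0|<\ell,\ \|z-z^0\|<h,\ \|w-w^0\|<h\},\qquad w^0\in\operatorname{supp}\pi.$$
We require its $x_1$-range to lie in $(0,\min(1,vT))$ and its disc to lie in $(0,1)^2$. In the periodic model, cells lie in $(0,1)^D$ and are repeated periodically.

Fix a smooth even $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. To insert a stirring in a cell, add to $ve_1$ the field
$$g(x)=vh\,(\partial_1\tau)\,\Big(0,\ u_{\tau}\Big(\frac{z-z^0}h\Big),\ 0\Big),\qquad \tau=\tau(x_1,w)=\bar\tau\,\chi\Big(\frac{x_1-x_1^0}\ell\Big)\chi\Big(\frac{\|w-w^0\|}h\Big).$$
The sum is smooth and divergence-free. Its trajectories have $x_1=vt$ and constant $w$, and inside the cell
$$z(t)=z^0+h\,\Psi_{\tau(vt,w)}\Big(\frac{z(0)-z^0}h\Big).\tag{12}$$

The stirring is run forwards and then backwards, so each particle leaves the cell on its original straight line. Disjoint cells therefore do not interact. Since $\Psi_\tau$ preserves area, the position at time $t$ has law $\delta_{vt}\otimes\mathrm{Leb}_{[0,1]^2}\otimes\pi$. This gives (3) for small $a$, with an envelope that does not depend on the stirrings.

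Suppose that stirrings are inserted in disjoint cells of total volume $\mathcal V$, and that $\bar\tau^2\|u\|_{C^1}\le U$ for each of them. The total perturbation satisfies $\|g\|_\infty\le CUh/\ell$ and $\operatorname{Lip}(g)\le CU/\ell$. Using $\min(1,t)\le t^\alpha$, we obtain
$$\|g(\cdot+x)-g\|_p\le CU\,\frac h\ell\,\mathcal V^{1/p}\,h^{-\alpha}\,\|x\|^\alpha.\tag{13}$$

**The trajectory-rich term.** The following lemma is the core of the paper. It is proved in Appendix C.

**Lemma 3.** *There is an absolute constant $C$ such that, for every integer $\kappa\ge2$, there are two random stirrings $u^+,u^-$, with the same deterministic duration $\bar\tau$ and with the following properties.*

*(a) $\bar\tau+\|u^\pm\|_{C^1}\le\kappa^C$ almost surely.*

*(b) For $\tau\in[\bar\tau-1,\bar\tau]$ we have $u^\pm_\tau=\pm u_\tau^*$, where $u^*$ is deterministic and $\int_{\bar\tau-1}^{\bar\tau}\|u^*_\tau\|_{L^1}d\tau\ge\kappa^{-C}$.*

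*(c) Let $z_1,\dots,z_n$ be fixed points of the disc whose squared norms differ pairwise by more than $2^{1-\kappa}$. Fix times $\tau_{i,1},\dots,\tau_{i,J_i}\in[0,\bar\tau]$, and $\epsilon>0$ with $J_i\epsilon^2\le1$ for all $i$. Add independent standard Gaussian noise to the array $(\epsilon\Psi^\pm_{\tau_{i,j}}(z_i))_{i,j}$. The two resulting laws are within total variation distance $Cn2^{-\kappa/4}$.*

Take $\kappa=\lceil C_2\ln(nm)\rceil$ and $\Lambda=\kappa^{C_3}$, with $C_2$ and $C_3$ large. Set
$$h_0=m^{-1/(3-s)},\qquad h=h_0/\Lambda,\qquad \ell=\tfrac14\min(1,vT)\,h_0^{1-s}.$$
If $\alpha p\ge D$, use $\mathcal N=1$ cell. Otherwise use $\mathcal N=\lceil h_0^{\alpha p-D}\rceil$ disjoint cells. These fit for large $m$, since then $s=0$ and there is room for $ch_0^{-D}$ cells. In all cases $\mathcal V\asymp\mathcal N\ell h^{D-1}$, and the definition of $s$ gives
$$\frac h\ell\,\mathcal V^{1/p}\asymp h_0^\alpha\,\Lambda^{-1-(D-1)/p}.\tag{14}$$
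Define two priors $\Pi^\pm$ by inserting independent copies of $u^\pm$ in all the cells.

*Admissibility.* By (a), (13) and (14), the perturbation has supremum norm at most $C\kappa^C/\Lambda$. Its smoothness constant is at most
$$C\kappa^C\,\Lambda^{-(1-\alpha+(D-1)/p)},\tag{15}$$
where $C$ does not depend on $C_3$. The number $1-\alpha+(D-1)/p$ is positive exactly when $(\alpha,p)\ne(1,\infty)$. For $C_3$ large, both priors are thus supported in the class.

*Separation.* Let $E$ be the part of the cells where $\tau\ge\bar\tau-1$. By (b), fields drawn from $\Pi^\pm$ equal $ve_1\pm g^*$ on $E$, with $g^*$ deterministic. On each slice of a cell with $\|w-w^0\|\le h/2$, the change of variable from $x_1$ to $\tau$ gives
$$\iint\mathbf 1_E\|g^*\|\,dx_1\,dz\ge vh^3\kappa^{-C}.\tag{16}$$
Hence $\int_E\|g^*\|\ge c\kappa^{-C}(h/\ell)\mathcal V$. By Hölder's inequality and (14),
$$\|g^*\mathbf 1_E\|_p\ge h_0^\alpha/\ln^C(nm).$$
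For $p=\infty$, apply (16) at $w=w^0$. It gives the same lower bound on $\|g^*(x)\|$ at a deterministic point $x\in E\cap\operatorname{Env}$.

*Indistinguishability.* Condition on the initial values, whose law is the same under both priors. They determine which particles cross each cell, the rescaled entry points $z_i$, and the values of $\tau$ at the observation times. Observations outside the cells, and the coordinates $x_1$ and $w$, carry no information about the stirrings. Observations in different cells are independent.

A particle is observed at most $Cm\ell$ times in a given cell, counting repeated passages in the periodic model. With $\epsilon=h/\sigma$, we have $Cm\ell\epsilon^2\le C\Lambda^{-2}\le1$. By (12), part (c) applies in each cell where the squared norms of the entry points are separated.

Given that a particle crosses a cell, $\|z_i\|^2$ is uniform on $[0,1]$. Separation therefore fails somewhere with probability at most $C\mathcal Nn^22^{-\kappa}$. Since $\mathcal N\le m^D$, the laws of the full data under the two priors are within total variation distance
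$$C\mathcal N\big(n^22^{-\kappa}+n2^{-\kappa/4}\big)\le\tfrac12$$
for $C_2$ large. Le Cam's argument for two priors (Tsybakov, 2009, Chapter 2) gives the lower bound $m^{-\alpha/(3-s)}/\ln^C(nm)$.

**The other two terms.** Now let $h=\ell=c_1\max\{(nm)^{-1/(2\alpha+3+b)},n^{-1/b}\}$, with $c_1$ small. If $h<1/m$, the bound just proved suffices, so assume $h\ge1/m$.

Fix a nonzero smooth divergence-free field $u^0$ compactly supported in the disc. In each cell, insert the stirring $\pm c_2h^\alpha u^0$ of duration $1$. By (13), every choice of signs is admissible when $c_2$ is small.

Changing one sign alters trajectories only inside that cell, and by at most $Ch^{1+\alpha}$. A particle crosses the cell with probability at most $Ch^b$, and is observed there at most $Cmh$ times. The two data laws thus have total variation distance at most $Cnh^b$ and Kullback–Leibler divergence at most $Cnmh^{2\alpha+3+b}$. For $c_1$ small, one of these two bounds is small. By Pinsker's inequality, the total variation distance is at most $1/2$ in either case.

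For pointwise loss, a single cell and Le Cam's lemma give the lower bound $ch^\alpha$. In the periodic model, use $ch^{-D}$ cells. Each sign change contributes at least $ch^{\alpha+D}$ to the $L^1$ distance. Assouad's lemma gives the lower bound $ch^\alpha$ in $L^1$, and hence in $L^p$. This proves Theorem 2 and Theorem 3(ii). ∎

**Proof of Corollary 1.** When $(\alpha,p)=(1,\infty)$, we have $s=1$ and (15) equals $C\kappa^C$. This is at most $L$ for $\gamma$ large, and the rest of the lower bound is unchanged. The upper bound follows from Theorem 3(i), after projecting $\hat f$ on the ball of radius $M$. If the condition on $\bar h$ in that theorem fails, the trivial bound $2M$ is already within a logarithmic factor of the claimed rate. ∎

## Appendix C. Proof of technical lemmas

### Proof of Lemma 1

Let $\hat h$ be the selected index, and fix $h$. The hypothesis gives $\Gamma(h)\le2B(h)$, so $\Gamma(\hat h)+\lambda_{\hat h}\le2B(h)+\lambda_h$.

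If $\hat h<h$, the error is at most $B(h)+\lambda_{\hat h}\le3B(h)+\lambda_h$. If $\hat h\ge h$, then
$$\|\hat\beta_{\hat h}-\hat\beta_h\|\le\Gamma(\hat h)+\lambda_{\hat h}+\lambda_h\le2B(h)+2\lambda_h,$$
and the triangle inequality concludes. ∎

### Proof of Lemma 2

For $u\in[0,1]$, every trajectory reaches the section $\{x_1=u\}$ by time $T$. The map from the inlet to this section is a diffeomorphism of $\mathbb T^{D-1}$. Since $\operatorname{div}f=0$, it carries the flux measure $f_1\,dx$ of the inlet to that of the section. The crossing point therefore has density at least $v/M$, which gives (3).

The map $(t,y(0))\mapsto y(t)$ is injective into $[0,MT]\times\mathbb T^{D-1}$. By Liouville's theorem, its Jacobian is $f_1(y(0))\ge v$. This gives (5).

Condition (4) holds with $\nu=1$ if $p=\infty$. It also holds with $\nu=1$ if $\alpha p\le D$, because $\operatorname{osc}\le2M$. It remains to treat $D<\alpha p<\infty$.

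Let $\bar f_r(x)$ be the mean of $f$ on $B(x,r)$. For $r\le R$, define
$$g_r(x)^p=r^{-2D}\int_{B(x,2R)}\int_{\|z\|\le3r}\|f(x'+z)-f(x')\|^p\,dz\,dx'.$$
Then $\|g_r\|_p\le C(R/r)^{D/p}r^\alpha$. For $x'\in B(x,R)$, Jensen's inequality gives
$$\|\bar f_r(x')-\bar f_{2r}(x')\|\le Cg_r(x),\qquad \|\bar f_R(x')-\bar f_R(x)\|\le Cg_R(x).$$
Telescoping yields $\operatorname{osc}(x,R)\le C\sum_{k\ge0}g_{2^{-k}R}(x)$. Since $\alpha>D/p$, it follows that $\|\operatorname{osc}(\cdot,R)\|_p\le CR^\alpha$.

For $x\in B(y(t),R)$ we have $\operatorname{osc}(y(t),R)\le2\operatorname{osc}(x,2R)$. Also, a trajectory spends time at most $2R/v$ in any Euclidean ball of radius $R$. Hence
$$\int_0^T\operatorname{osc}(y(t),R)^p\,dt\le CR^{-D}\int_0^T\int_{B(y(t),R)}\operatorname{osc}(x,2R)^p\,dx\,dt\le CR^{1-D+\alpha p}.$$
Hölder's inequality gives (4) with $\nu=1-1/p>1/2$, because $1+\nu(s-1)=\alpha-(D-1)/p$. ∎

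### Proof of Lemma 3

The stirring has three parts. A tiny random shear gives each particle its own random displacement. A sequence of large shears, all commuting with a fixed rotation, amplifies this displacement. The last part is a motion whose sign is reversed by that rotation. Only the initial positions break the symmetry between the two signs, and we show that the mixing forgets them.

**Step 1: construction.** Let $A\ge1$ be an absolute constant, fixed in Step 2. Put
$$r=2^{-\kappa},\qquad N=\kappa(\kappa+1),\qquad Q=\lceil256AN\rceil,\qquad\bar\tau=N+2.$$
Identify $\mathbb R^2$ with $\mathbb C$. On the punctured disc, use the coordinates
$$z=Z(\theta,q)=\big(\tfrac12+\tfrac qQ\big)^{1/2}e^{\mathrm i\theta/(2Q)},\qquad \theta\in\mathbb R/4\pi Q\mathbb Z,\quad |q|<Q/2.$$
Area is a constant multiple of $d\theta\,dq$.

Fix a smooth $\psi\ge0$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\psi(\cdot-l)=1$. Take the following independent random objects:

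- variables $\xi=(\xi_l)_{l\in\mathbb Z}$, uniform on $[0,1]$;
- phases $\phi_1,\dots,\phi_N$, uniform on $[0,2\pi]$;
- functions $U_j,V_j$, $1\le j\le N$, each of the form $x\mapsto A(g\cos x+g'\sin x)$ with independent standard Gaussians $g,g'$.

Write $\omega=(\phi_j,U_j,V_j)_{j\le N}$. The *ideal motion* on the $(\theta,q)$-plane consists of these moves.

1. During $[0,1]$, apply the shear $\theta\mapsto\theta+r\sum_l\xi_l\psi(q/r-l)$.
2. During $[j,j+1]$, for $1\le j\le N$, apply $q\mapsto q+V_j(\theta)$ and then $\theta\mapsto\theta+\phi_j+U_j(q)$. We call this cycle $j$.
3. During $[N+1,N+2]$, follow the time-one flow of the Hamiltonian $\pm\chi(q)\cos(\theta/2)$.

Each move is run with a fixed smooth speed profile that vanishes near the ends of its time slot.

To obtain a stirring of the disc, multiply the velocities of the $\theta$-shears by $\chi(4q/Q)$. Multiply the Hamiltonians of the $q$-shears, which are periodic in $\theta$, by the same cutoff. The resulting fields are smooth and divergence-free. They are supported in $|q|\le Q/4$ and agree with the ideal ones on $|q|\le Q/8$. Finally, condition on the event
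$$\Omega=\Big\{\sum_{j\le N}\big(\|U_j\|_\infty+\|V_j\|_\infty\big)\le Q/32\Big\}.$$
The sum has mean at most $4AN$, so $\mathbb P(\Omega)\ge1/2$. This defines $u^\pm$.

The profile of the first shear has derivative bounded independently of $r$. On $\Omega$, the other coefficients are at most $CQ$. On $|q|\le Q/4$, the first two derivatives of the coordinate change and of its inverse are bounded by powers of $Q$. This proves (a). The last move has Euclidean speed at least $c/Q$ on a set of area at least $c/Q$, which proves (b).

On $\Omega$, the coordinate $q$ changes by at most $Q/32$ before the last move. A particle starting with $|q|>Q/16$ never reaches the support $|q|<1$ of that move, so its path does not depend on the sign. A particle starting with $|q|\le Q/16$ stays in $|q|\le Q/8$ and follows the ideal motion.

In Steps 2 and 3 we study the ideal motion, without conditioning on $\Omega$. We extend $Z$ to all $q$ by clipping $\frac12+\frac qQ$ to $[0,1]$, so that $|Z|\le1$.

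**Step 2: the two-point motion.** Let $P$ be the Markov operator of one cycle, acting on functions of two points $(\theta,q)$ and $(\theta',q')$ moved by the same shears. Let $|\zeta|=1$ and $\operatorname{Re}\zeta\le0$. Call a bounded measurable function $F$ *twisted* if adding $2\pi$ to $\theta$ multiplies $F$ by $\zeta$, and adding $2\pi$ to $\theta'$ multiplies it by $\bar\zeta$. The shears commute with these translations, so $P$ preserves twisted functions.

Put $W(x)=|\sin(x/2)|^{-1/2}\in[1,\infty]$ and $\mathbf W=W(\theta-\theta')$. We claim that, for $A$ large enough,
$$P\mathbf W\le\tfrac12\mathbf W+C,\tag{17}$$
$$|PF|\le\tfrac12\mathbf W\quad\text{whenever }F\text{ is twisted and }|F|\le\mathbf W.\tag{18}$$

We use an elementary bound. If $\int_0^{2\pi}|k|\le1$ and $|k|\le k_0+2/\varrho$, then
$$\int_0^{2\pi}|k|\,W\le C\big(k_0+\varrho^{-1/2}\big).\tag{19}$$
Indeed, the set $\{W\le\varrho^{-1/2}\}$ contributes at most $\varrho^{-1/2}$. The integral of $W$ over its complement is at most $C\min(1,\varrho^{1/2})$.

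The difference $U_j(x)-U_j(x')$ is a centred Gaussian with standard deviation $\varrho=2A|\sin((x-x')/2)|$, and the same holds for $V_j$. Thus $\varrho^{-1/2}\le A^{-1/2}W(x-x')$. The case $\varrho=0$ makes the bounds below trivial. Let $\varphi_\varrho$ be the density of this Gaussian.

By unimodality, the $2\pi$-periodization of $\varphi_\varrho$ is at most $1/(2\pi)+\varphi_\varrho(0)$. So (19) gives, for every $x_0$,
$$\mathbb E\,W\big(x_0+U_j(x)-U_j(x')\big)\le C\big(1+A^{-1/2}W(x-x')\big),\tag{20}$$
and likewise for $V_j$. Applying (20) to the two shears of a cycle gives $P\mathbf W\le C+CA^{-1}\mathbf W$. This proves (17).

For (18), consider first the $\theta$-shear, with $q$ and $q'$ fixed. The function $\phi\mapsto F(\theta+\phi,q,\theta'+\phi,q')$ is $2\pi$-periodic. Its mean is therefore a function $\bar F(\theta-\theta')$, with $\bar F(x+2\pi)=\zeta\bar F(x)$ and $|\bar F|\le W$. The expectation of $F$ after the $\theta$-shear equals
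$$\int_0^{2\pi}\bar F(x)k(x)\,dx,\qquad k(x)=\sum_{l\in\mathbb Z}\zeta^l\varphi_\varrho\big(x+2\pi l-(\theta-\theta')\big),$$
where $\varrho=2A|\sin((q-q')/2)|$.

Clearly $\int_0^{2\pi}|k|\le1$. Partial sums of $\zeta^l$ have modulus at most $2/|1-\zeta|\le\sqrt2$, and $\varphi_\varrho$ has total variation $2\varphi_\varrho(0)$. Abel summation gives $|k|\le2/\varrho$. So (19) applies with $k_0=0$, and the expectation has modulus at most $CA^{-1/2}W(q-q')$.

Now average over the preceding $q$-shear, using (20) and $\mathbf W\ge1$. This gives $|PF|\le CA^{-1/2}\mathbf W$, which proves (18).

**Step 3: moments.** Fix a starting point. Let $Z^\pm_\tau$ be the value of $Z$ along its ideal motion. Let $\mathfrak m^\pm$ be a product of at most $\kappa$ factors of the form $Z_\tau^\pm$ or $\overline{Z_\tau^\pm}$, at fixed times. We show that
$$\mathbb E_\omega\big|\mathbb E_\xi[\mathfrak m^+-\mathfrak m^-]\big|^2\le C2^{-\kappa/2}.\tag{21}$$

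Divide the $N$ cycles into $\kappa+1$ groups of $\kappa$ consecutive cycles. One group has none of the chosen times in the interior of its time interval. Call it the gap. Then
$$\mathfrak m^+-\mathfrak m^-=\mathfrak e\cdot\Phi(\text{state at the end of the gap}),\qquad\Phi=\Phi^+-\Phi^-.$$
Here $\mathfrak e$ is the product of the factors before the gap. It has modulus at most $1$ and does not depend on the sign. The function $\Phi^\pm$ gives the product of the later factors. It depends only on the cycles after the gap.

Let $\mathcal R$ be the translation $\theta\mapsto\theta+2\pi$. It commutes with the shears at all intermediate times. It exchanges the two versions of the last move, because it changes the sign of $\cos(\theta/2)$. Also $Z\circ\mathcal R=e^{\mathrm i\pi/Q}Z$. Hence $\Phi^\pm\circ\mathcal R=e^{\mathrm i\pi l/Q}\Phi^\mp$ for an integer $l$ with $|l|\le\kappa\le Q/2$. It follows that
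$$\Phi\circ\mathcal R=\zeta\Phi,\qquad\zeta=-e^{\mathrm i\pi l/Q},\qquad\operatorname{Re}\zeta\le0.$$
The function $F=\mathbb E_\omega\big[\Phi(\theta,q)\overline{\Phi(\theta',q')}\big]$ is therefore twisted, and $|F|\le4\mathbf W$.

Expand the square in (21) using two independent copies $\xi,\xi'$ and the same $\omega$. Integrate first over the cycles after the gap, then over those in the gap. By (18), the result is
$$\mathbb E\big[\mathfrak e\,\overline{\mathfrak e'}\,P^\kappa F\big]\le4\cdot2^{-\kappa}\,\mathbb E\mathbf W,$$
where $P^\kappa F$ and $\mathbf W$ are evaluated at the pair of states at the start of the gap.

At the starting point, at most two weights $\psi(q/r-l)$ are nonzero, so one of them is at least $1/2$. After the first move, $\theta-\theta'$ thus lies in $[-r,r]$ and has density at most $2/r$. By (19), $\mathbb E\mathbf W\le Cr^{-1/2}$ at that time. By (17), a bound of the same order holds after any number of cycles. Since $r=2^{-\kappa}$, this proves (21).

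**Step 4: from moments to laws.** Consider one particle observed at $J$ times, with $J\epsilon^2\le1$. Let $\mathbf z^\pm=(\epsilon Z^\pm_{\tau_j})_{j\le J}\in\mathbb R^{2J}$, so that $\|\mathbf z^\pm\|\le1$. Given $\omega$, its noisy observations have density
$$\mathcal L^\pm(y)=\mathbb E_\xi\exp\big(\langle\mathbf z^\pm,y\rangle-\|\mathbf z^\pm\|^2/2\big)$$
with respect to the standard Gaussian measure $\mathcal G$.

The inner product in $L^2(\mathcal G)$ of two such exponentials, with parameters $\mathbf z$ and $\mathbf z'$, is $e^{\langle\mathbf z,\mathbf z'\rangle}$. Expanding it gives
$$\int(\mathcal L^+-\mathcal L^-)^2\,d\mathcal G=\sum_{k\ge1}\frac1{k!}\Big\|\mathbb E_\xi\big[(\mathbf z^+)^{\otimes k}-(\mathbf z^-)^{\otimes k}\big]\Big\|^2.$$

The $k$-th tensor has $(2J)^k$ entries. A product of $k$ real or imaginary parts of the $Z^\pm_{\tau_j}$ is a linear combination of products $\mathfrak m^\pm$, with coefficients whose moduli sum to at most $1$. We use (21) for $k\le\kappa$, and $\|\mathbf z^\pm\|\le1$ for $k>\kappa$. This gives
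$$\mathbb E_\omega\int(\mathcal L^+-\mathcal L^-)^2\,d\mathcal G\le C2^{-\kappa/2}\sum_{k\le\kappa}\frac{(2J\epsilon^2)^k}{k!}+4\sum_{k>\kappa}\frac1{k!}\le C2^{-\kappa/2}.$$
By the Cauchy–Schwarz inequality, the total variation distance for one ideal particle has $\omega$-expectation at most $C2^{-\kappa/4}$.

Now take the points $z_1,\dots,z_n$ of part (c). Their $q$-coordinates differ by more than $2r$, so their paths depend on disjoint sets of the variables $\xi_l$. Given $\omega$, their observations are therefore independent. The total variation distance for the whole array is at most the sum of the individual distances.

By Step 1, on $\Omega$ each individual distance is either zero or equal to that of the ideal motion. Averaging over $\omega$ conditioned on $\Omega$ costs at most a factor $2$. Convexity of the total variation distance gives the bound $Cn2^{-\kappa/4}$. ∎
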